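\documentclass[10pt]{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\usepackage{palatino}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Fid}{Fid}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HT}{\mathrm{HT}}
\newcommand{\bC}{\mathbf{C}}

\begin{document}
\begin{center}
\textbf{\LARGE Nested Inequalities and the Rigidity of\\[4pt] Quantum Relative Entropy}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Taneja arranged eleven symmetric divergence measures in a chain whose 55 differences are again divergences. We determine when this structure survives for density matrices. A quantum relative entropy is here a function of two invertible density matrices, of any finite size, that extends the Kullback--Leibler divergence, is additive on tensor products and satisfies data processing. There are infinitely many, and each induces a \textit{symmetric $\chi^2$-divergence} $\Psi$ and a \textit{triangular discrimination} $\Delta$. We prove that the single difference $\frac1{16}\Psi-\frac14\Delta$ satisfies data processing, or is merely jointly convex on one qubit, if and only if the relative entropy is Umegaki's. We also prove that every other quantum relative entropy is strictly larger than Umegaki's at every non-commuting pair, so that agreement at one such pair forces agreement everywhere. From this we deduce that the Hirche--Tomamichel divergences are the only extension of Csisz\'ar's $f$-divergences, with $f$ of class $C^2$, in which the relative entropy is additive and all differences with a convex generator satisfy data processing. No continuity, smoothness or superadditivity of the quantum measures is assumed.
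\end{abstract}

\section{Introduction}

Let $\Gamma_n$ denote the set of probability vectors $P=(p_1,\dots,p_n)$ with positive entries. For $P,Q\in\Gamma_n$ put $M=(P+Q)/2$ and
\[
K(P\|Q)=\sum_i p_i\ln\frac{p_i}{q_i},\qquad \chi^2(P\|Q)=\sum_i\frac{(p_i-q_i)^2}{q_i}.
\]
The eleven measures studied by Taneja \cite{tan} fall into two groups.

\medskip
\noindent\textbf{$\bullet$ Measures built from $K$ and its second-order term $\chi^2$}
\begin{equation}\label{five}
\begin{gathered}
I=\tfrac12\left[K(P\|M)+K(Q\|M)\right],\qquad T=\tfrac12\left[K(M\|P)+K(M\|Q)\right],\\
J=K(P\|Q)+K(Q\|P),\qquad \Delta=2\chi^2(P\|M),\qquad \Psi=\chi^2(P\|Q)+\chi^2(Q\|P).
\end{gathered}
\end{equation}

\noindent\textbf{$\bullet$ Measures involving square roots}
\begin{gather*}
h=\frac12\sum_i(\sqrt{p_i}-\sqrt{q_i})^2,\qquad K_0=\sum_i\frac{(p_i-q_i)^2}{\sqrt{p_iq_i}},\qquad F=\frac12\sum_i\frac{(p_i^2-q_i^2)^2}{(p_iq_i)^{3/2}},\\
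M_3=1-\sum_i\sqrt{\frac{p_i+q_i}{2}}\;\frac{\sqrt{p_i}+\sqrt{q_i}}{2},\qquad M_2=h-M_3,\qquad M_1=\tfrac12h-M_3 .
\end{gather*}
They satisfy
\begin{equation}\label{chain}
\tfrac14\Delta\le I\le 4M_1\le\tfrac43M_2\le h\le 4M_3\le\tfrac18J\le T\le\tfrac18K_0\le\tfrac1{16}\Psi\le\tfrac1{16}F .
\end{equation}

More is true. Let $\mathcal C$ be the set of convex $C^2$ functions on $(0,\infty)$ with $f(1)=f'(1)=0$. Every member of (\ref{chain}) is an \textit{$f$-divergence} $C_f(P\|Q)=\sum_iq_if(p_i/q_i)$ of Csisz\'ar \cite{csi}, with $f\in\mathcal C$. Put $c=(x+1)/(2\sqrt x)\ge1$ and $\nu=(2-1/c)\sqrt{(1+1/c)/2}$, so that $1\le\nu\le2-1/c$. The eleven values of $4x^{3/2}f''(x)$ are, in order,
\begin{equation}\label{second}
\frac1{c^3}\le\frac1c\le2-\nu\le\frac{4-\nu}3\le1\le\nu\le c\le2c-\frac1c\le\frac{3c^2-1}2\le4c^3-3c\le1+\frac{15}2c^2(c^2-1).
\end{equation}
Hence each of the 55 differences between members of (\ref{chain}), for example
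\[
D_{\Psi\Delta}=\tfrac1{16}\Psi-\tfrac14\Delta,
\]
is itself an $f$-divergence. It is jointly convex and does not increase under stochastic maps. These differences form the \textit{pyramid} of \cite{tan}. The nested inequalities there come from applying the same \textit{comparison principle} again: if $f_1''\le\beta f_2''$, then $\beta C_{f_2}-C_{f_1}$ is a divergence.

We ask for which quantum versions of these measures the differences remain divergences.

\subsection{Quantum Measures}

Let $\mathcal S_n$ be the set of positive definite complex $n\times n$ matrices of trace one. A \textit{pair} is an element $(\rho,\sigma)$ of $\mathcal S_n\times\mathcal S_n$ for some $n\ge1$. Diagonal pairs are called \textit{classical}. We write $\one$ for the identity, $Y_\pm$ for the positive and negative parts of $Y$, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms.

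A \textit{channel} $\Phi$ is a completely positive trace-preserving map. The images $\Phi\rho$, $\Phi\sigma$ of a pair have a common support, to which we restrict them. A real function $A$ on pairs is \textit{monotone}, or satisfies data processing, if $A(\Phi\rho\|\Phi\sigma)\le A(\rho\|\sigma)$ always. Such a function is unitarily invariant. It is nonnegative if it vanishes for $n=1$.

A \textit{quantum relative entropy} is a real function $R$ on pairs such that
\begin{itemize}
\item[(R1)] $R=K$ on classical pairs;
\item[(R2)] $R$ is monotone;
\item[(R3)] $R$ is additive: $R(\rho\otimes\rho'\|\sigma\otimes\sigma')=R(\rho\|\sigma)+R(\rho'\|\sigma')$.
\end{itemize}
The standard example is Umegaki's \cite{ume},
\[
U(\rho\|\sigma)=\Tr\rho(\ln\rho-\ln\sigma).
\]
Others are the Belavkin--Staszewski entropy $\Tr\rho\ln(\rho^{1/2}\sigma^{-1}\rho^{1/2})$ \cite{bes} and the families of Mosonyi, Bunth and Vrana \cite{mbv} and of Capel and Costa Rico \cite{ccr}. Roy \cite{roy} has described all of them as limits of a complex interpolation construction.

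For $\sigma\in\mathcal S_n$ and traceless Hermitian $Y$, the second-order term of $R$ is
\begin{equation}\label{metric}
g_\sigma(Y)=\limsup_{t\to0}\,\frac{2}{t^2}\,R(\sigma+tY\|\sigma),
\end{equation}
where $t$ takes both signs. The upper limit lets us avoid any smoothness assumption. For diagonal $\sigma$ and $Y$ it is a true limit, equal to $\Tr Y^2\sigma^{-1}$. For $R=U$ it is the Kubo--Mori metric. Replacing $K$ by $R$ and $\chi^2(\rho\|\sigma)$ by $g_\sigma(\rho-\sigma)$ in (\ref{five}), we obtain the five measures \textit{induced by $R$}. In particular,
\begin{equation}\label{diff}
16\,D_{\Psi\Delta}(\rho\|\sigma)=g_\rho(\rho-\sigma)+g_\sigma(\rho-\sigma)-2g_{(\rho+\sigma)/2}(\rho-\sigma).
\end{equation}

We also need the divergences of Hirche and Tomamichel \cite{hit}, studied further in \cite{hmt}:
\begin{equation}\label{ht}
C_f^{\HT}(\rho\|\sigma)=\int_0^\infty f''(\gamma)H_\gamma(\rho\|\sigma)\,d\gamma,\qquad H_\gamma(\rho\|\sigma)=\Tr(\rho-\gamma\sigma)_+-(1-\gamma)_+ .
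\end{equation}
Since $\Tr Y_+=\max\{\Tr \Pi Y:0\le \Pi\le\one\}$, each $H_\gamma$ is monotone and jointly convex. As a function of $\gamma$ it is $1$-Lipschitz, and it vanishes outside $[a,b]$ when $a\sigma\le\rho\le b\sigma$. Taylor's formula gives $C_f^{\HT}=C_f$ on classical pairs. Frenkel's formula \cite{fre}, in the form given in \cite{hit}, states that
\begin{equation}\label{frenkel}
C_{f_K}^{\HT}=U,\qquad f_K(x)=x\ln x-x+1 .
\end{equation}

\subsection{Earlier Characterizations}

Hiai and Petz \cite{hip} showed that there are measurements on $N$ copies of a pair whose outcome distributions $P_N,Q_N$ satisfy
\begin{equation}\label{hp}
N^{-1}K(P_N\|Q_N)\to U(\rho\|\sigma).
\end{equation}
It follows that $U$ is the smallest quantum relative entropy. Matsumoto \cite{mat1} singled it out by an asymptotic continuity condition on tensor powers. Wilming, Gallego and Eisert \cite{wge} used continuity and superadditivity on all bipartite systems; see also Longo \cite{lon}. Gour \cite{gou} considers divergences determined by the curve $\gamma\mapsto H_\gamma$ and shows, under regularity assumptions, that additivity selects $U$ among them. Strict inequality $R>U$ at non-commuting pairs is known for the Belavkin--Staszewski entropy \cite{him} and for the family of \cite{ccr}. In a related direction, Regula \cite{reg} proved that the trace distance is the only monotone extension of total variation satisfying the triangle inequality.

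This paper has three results.
\begin{enumerate}
\item A quantum relative entropy equals $U$ exactly when its induced difference (\ref{diff}) is jointly convex on one qubit (Theorem \ref{thm:nested}). The extra axiom thus concerns $2\times2$ matrices only.
\item A quantum relative entropy that agrees with $U$ at one non-commuting pair is $U$. The same holds if it agrees with $U$ to second order in one non-commuting direction (Theorem \ref{thm:strict}).
\item The comparison principle has exactly one quantum version with an additive relative entropy, namely (\ref{ht}) (Theorem \ref{thm:family}). Here dependence on the curve $H_\gamma$ is a conclusion.
\end{enumerate}

\subsection{Basic Properties}

The next two lemmas are known. The first is Matsumoto's reverse test \cite{mat1}. The rule (\ref{flag}) is recorded in \cite{roy}, and bounds of the type (iii), (iv) are due to Gour and Tomamichel \cite{got}. We include the short proofs.

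\begin{lemma}\label{lem:prep}
If $a\sigma\le\rho\le b\sigma$, then some channel produces $(\rho,\sigma)$ from a classical pair $(P,Q)$ with all $p_i/q_i\in[a,b]$ and $\chi^2(P\|Q)=\Tr(\rho-\sigma)^2\sigma^{-1}$.
\end{lemma}

\begin{proof}
Diagonalize $\sigma^{-1/2}\rho\sigma^{-1/2}=\sum_ix_ie_ie_i^*$. Put $q_i=e_i^*\sigma e_i$ and $p_i=x_iq_i$, and send the letter $i$ to $\sigma^{1/2}e_ie_i^*\sigma^{1/2}/q_i$.
\end{proof}

\begin{lemma}\label{lem:basic}
Every quantum relative entropy $R$ has the following properties.
\begin{itemize}
\item[(i)] $R\ge U$; $R(\rho\|\sigma)\le\ln b$ if $\rho\le b\sigma$; and $g$ is finite.
\item[(ii)] For $P,Q\in\Gamma_d$ and pairs $(\rho_i,\sigma_i)$,
\begin{equation}\label{flag}
R\Big(\bigoplus_ip_i\rho_i\,\Big\|\,\bigoplus_iq_i\sigma_i\Big)=K(P\|Q)+\sum_ip_iR(\rho_i\|\sigma_i).
\end{equation}
Moreover $R$ is jointly convex and continuous on $\mathcal S_n\times\mathcal S_n$, and $\sqrt{g_\sigma}$ is a seminorm.
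\item[(iii)] If $\sigma'\le b\sigma$, then $R(\rho\|\sigma)\le R(\rho\|\sigma')+\ln b$.
\item[(iv)] If $\rho'\le b\rho$ and $\sigma\ge\ell\one$ with $\ell>0$, then $R(\rho\|\sigma)\le R(\rho'\|\sigma)+(b-1)\ln(1/\ell)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from (\ref{hp}), Lemma \ref{lem:prep} and $K\le\chi^2$.

For (ii), write $\mathbf x_i=(\rho_i,\sigma_i)$ and let $\mathbf x$ be the pair on the left of (\ref{flag}). Let $\mathbf c$ be a classical pair from which $\bigotimes_i\mathbf x_i$ can be produced. Fix $0<\varepsilon<\min p_i$. Call a word of length $N$ typical if each letter $i$ has frequency within $\varepsilon$ of $p_i$. The probability $\pi_N$ of the atypical words under $P^{\otimes N}$ tends to $0$. Let $\mathbf z_N$ be the classical pair obtained by drawing a word from $(P^{\otimes N},Q^{\otimes N})$ and appending a sample of $\mathbf c^{\otimes N}$ when the word is atypical. Define $\mathbf z_N'$ in the same way, but append the sample when the word is typical. Then
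\[
K(\mathbf z_N)=NK(P\|Q)+\pi_NNK(\mathbf c),\qquad K(\mathbf z_N')=NK(P\|Q)+(1-\pi_N)NK(\mathbf c).
\]
There are channels that perform exactly the conversions
\[
\mathbf z_N\otimes\bigotimes_i\mathbf x_i^{\otimes\lceil N(p_i+\varepsilon)\rceil}\longrightarrow\mathbf x^{\otimes N},\qquad
\mathbf x^{\otimes N}\otimes\mathbf c^{\otimes N}\longrightarrow\mathbf z_N'\otimes\bigotimes_i\mathbf x_i^{\otimes\lfloor N(p_i-\varepsilon)\rfloor}.
\]
Each reads the word. If it is typical, the required copies of the $\mathbf x_i$ are already present. Otherwise they are produced from the sample of $\mathbf c^{\otimes N}$, which is then erased. Apply (R1)--(R3), divide by $N$, and let $N\to\infty$ and then $\varepsilon\to0$. This proves (\ref{flag}).

Taking $P=Q$ and discarding the label gives joint convexity. A finite convex function on a relatively open convex set is continuous. Finally $g_\sigma$ is nonnegative, convex, even and homogeneous of degree two, so its square root is a seminorm.

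In (iii) and (iv) we may increase $b$ slightly, so that the operator inequality is strict. For (iii), write $\sigma=b^{-1}\sigma'+(1-b^{-1})\tau$ with $\tau\in\mathcal S_n$. Apply (\ref{flag}) to $\big((1-\varepsilon)\rho\oplus\varepsilon\rho,\ b^{-1}\sigma'\oplus(1-b^{-1})\tau\big)$, discard the label and let $\varepsilon\to0$. For (iv), write $\rho=b^{-1}\rho'+(1-b^{-1})\tau$ and use convexity together with $R(\tau\|\sigma)\le\ln(1/\ell)$.
\end{proof}

\section{Nested Inequalities}

This section shows that the pyramid survives for exactly one quantum relative entropy, and that one of its entries already decides the matter.

\begin{theorem}\label{thm:nested}
Let $R$ be a quantum relative entropy, and let $\Delta,I,J,T,\Psi$ be the measures induced by $R$. The following are equivalent.
\begin{itemize}
\item[(a)] $R=U$.
\item[(b)] The measures $M_1,M_2,h,M_3,K_0,F$ can be extended to all pairs so that all 55 differences in (\ref{chain}) are monotone and jointly convex.
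\item[(c)] $D_{\Psi\Delta}$ is monotone.
\item[(d)] $D_{\Psi\Delta}$ is jointly convex on pairs of real matrices in $\mathcal S_2$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (b) implies (c) and (d). Part 1 shows that (a) implies (b). Parts 2--5 show that each of (c) and (d) implies (a). We use the notation
\[
\omega(u,p)=\begin{pmatrix}1-p&u\\u&p\end{pmatrix},\quad
\mathsf X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\mathsf Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
k(r)=g_{\omega(0,r)}(\mathsf X)\quad(0<r<1).
\]

\begin{enumerate}
\item \textbf{For (a) $\Rightarrow$ (b):} Extend all eleven measures by (\ref{ht}). By (\ref{second}), each difference is an integral of the $H_\gamma$ with a nonnegative weight, so it is monotone and jointly convex. It remains to check that five of these extensions are the measures induced by $U$; compare \cite{hit}.

Fix a pair. The convex function $\gamma\mapsto\Tr(\rho-\gamma\sigma)_+$ equals $1-\gamma$ for small $\gamma$ and $0$ for large $\gamma$. So it equals $\int(x-\gamma)_+\,d\mu(x)$ for a probability measure $\mu$ with mean one and compact support in $(0,\infty)$. Taylor's formula gives $C_f^{\HT}(\rho\|\sigma)=\int f\,d\mu$. Scaling and the identity $Y_+=Y+(-Y)_+$ give $\Tr(a\rho+b\sigma)_+=\int(ax+b)_+\,d\mu$ for all real $a,b$. Put $\rho_t=t\rho+(1-t)\sigma$ and $x_t=tx+1-t$. By (\ref{frenkel}), for $s,t$ in a neighbourhood of $[0,1]$,
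\[
U(\rho_s\|\rho_t)=\int x_s\ln\frac{x_s}{x_t}\,d\mu,\qquad\text{and so}\qquad g_{\rho_t}(\rho-\sigma)=\int\frac{(x-1)^2}{x_t}\,d\mu .
\]
Substituting in (\ref{five}), each induced measure equals $\int f\,d\mu$ for its classical generator $f$.

\item \textbf{For the growth of $k$:} Assume (c) or (d). We claim that
\begin{equation}\label{slow}
\liminf_{r\to0}r^{\theta}k(r)=0\qquad\text{for every }\theta>0 .
\end{equation}
This is clear unless $k(r)\to\infty$ as $r\to0$, which we now assume.

Write $G=16D_{\Psi\Delta}$. If $\mathbf x$ is a real pair and $\mathbf y$ a classical pair, both in dimension two, then
\begin{equation}\label{mid}
G(\tfrac12\mathbf x+\tfrac12\mathbf y)\le\tfrac12G(\mathbf x)+\tfrac12G(\mathbf y).
\end{equation}
Under (d) this is immediate. Under (c), the left side is at most $G(\frac12\mathbf x\oplus\frac12\mathbf y)$. This equals the right side by (\ref{flag}), because (\ref{metric}) is a true limit on the classical block.

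Apply monotonicity of $g$ to the channels $Y\mapsto(1-\lambda)Y+\lambda(\Tr Y)\tau$, with $\tau=\mathrm{diag}(0,1)$ and $\tau=\mathrm{diag}(1,0)$. We obtain
\[
\Big(\frac{1-s}{1-r}\Big)^2k(s)\le k(r)\le\Big(\frac sr\Big)^2k(s),\qquad0<r\le s<1 .
\]
By the Arzel\`a--Ascoli theorem, every sequence $\delta\to0$ has a subsequence along which $k(\delta r)/k(\delta)$ converges locally uniformly on $(0,\infty)$. The limit $\kappa$ is continuous, positive and nonincreasing, with $\kappa(1)=1$.

Along this subsequence, for fixed real $u,p,w,y$ with $p>u^2$,
\begin{equation}\label{blow}
\frac{g_{\omega(\sqrt\delta u,\delta p)}\big(\sqrt\delta\,w\mathsf X+\delta y\mathsf Z\big)}{\delta k(\delta)}\longrightarrow w^2\kappa(p-u^2).
\end{equation}
Indeed, a rotation through an angle $O(\sqrt\delta)$ takes the base point to $\omega(0,r_\delta)$, where $r_\delta=\delta(p-u^2)+O(\delta^2)$. It takes the tangent vector to $a\mathsf X+b\mathsf Z$, where $a=\sqrt\delta\,w+O(\delta^{3/2})$ and $b=O(\delta)$. Since $\sqrt g$ is a seminorm and $\mathsf Z$ is diagonal,
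\[
\Big|\sqrt{g_{\omega(0,r_\delta)}(a\mathsf X+b\mathsf Z)}-|a|\sqrt{k(r_\delta)}\Big|\le\frac{|b|}{\sqrt{r_\delta(1-r_\delta)}}=O(\sqrt\delta)=o\big(\sqrt{\delta k(\delta)}\big).
\]
This gives (\ref{blow}).

Now take $0<4u^2<r<s$ and
\[
\mathbf x=\big(\omega(2\sqrt\delta u,\delta r),\ \omega(-2\sqrt\delta u,\delta r)\big),\qquad
\mathbf y=\big(\omega(0,\delta r),\ \omega(0,\delta(2s-r))\big).
\]
Their average is $\big(\omega(\sqrt\delta u,\delta r),\omega(-\sqrt\delta u,\delta s)\big)$. Divide (\ref{mid}) by $4u^2\delta k(\delta)$ and use (\ref{diff}) and (\ref{blow}). In the limit,
\[
\kappa(r-u^2)+\kappa(s-u^2)-2\kappa\Big(\frac{r+s}2\Big)\le4\big[\kappa(r-4u^2)-\kappa(r)\big].
\]
Letting $u\to0$ shows that $\kappa$ is midpoint concave, hence concave. A positive concave function on $(0,\infty)$ is nondecreasing, so $\kappa\equiv1$. The original sequence was arbitrary, and therefore $k(\delta/2)/k(\delta)\to1$. Thus $\ln k(2^{-j})=o(j)$, which proves (\ref{slow}).

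\item \textbf{For the purification of qubits:} We use the procedure of Cirac, Ekert and Macchiavello \cite{cem}. We claim that for every $m\ge1$ there is a channel $\Phi_m$ from $3m$ qubits to $m$ qubits such that
\begin{equation}\label{pure}
\Phi_m(\omega^{\otimes3m})\ge(1-3r)(\psi\psi^*)^{\otimes m}
\end{equation}
whenever $\omega\in\mathcal S_2$ has smaller eigenvalue at most $r\le\frac18$ and leading unit eigenvector $\psi$.

By Schur--Weyl duality, $(\mathbb C^2)^{\otimes3m}=\bigoplus_l\mathrm{Sym}^{3m-2l}(\mathbb C^2)\otimes\mathbb C^{d_l}$, and $\omega^{\otimes3m}$ acts on the $l$-th summand as $(\det\omega)^l\,\omega^{\otimes(3m-2l)}\otimes\one$. The channel measures $l$. If $l\le m$, it keeps $m$ of the $3m-2l$ qubits of the symmetric factor. Otherwise it outputs a fixed state.

The eigenvalues on the $l$-th summand are at most $r^l$, so the event $l>m$ has probability at most $8^mr^{m+1}\le r$. Given $l$, the eigenvalues on the symmetric factor form a geometric progression with ratio at most $2r$. Its leading eigenvector $\psi^{\otimes(3m-2l)}$ therefore has weight at least $1-2r$. This proves (\ref{pure}).

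\item \textbf{For the passage to all dimensions:} Let $\Fid(\eta,\zeta)=\Tr(\eta^{1/2}\zeta\eta^{1/2})^{1/2}$. We claim that every pair with $\eta,\zeta\ge\ell\one$, $\ell>0$, satisfies
\begin{equation}\label{key}
R(\eta\|\zeta)\le3k(r)\ln\frac1{\Fid(\eta,\zeta)}+\frac{3r}{\ell^2},\qquad0<r\le\tfrac18 .
\end{equation}

We may assume that $\varphi=\Fid(\eta,\zeta)<1$. The matrix $\omega(t,r)$ has smaller eigenvalue at most $r$. Its leading eigenvector is $\psi_t=(\cos\vartheta,\sin\vartheta)$, where $\tan2\vartheta=2t/(1-2r)$. For large $m$ choose $t_m>0$ so that $\cos^m\vartheta=\varphi$. Then $mt_m^2\to2(1-2r)^2\ln(1/\varphi)$, and by (\ref{metric})
\begin{equation}\label{cost}
\limsup_{m\to\infty}\,3m\,R\big(\omega(t_m,r)\|\omega(0,r)\big)\le3k(r)\ln(1/\varphi).
\end{equation}

By Uhlmann's theorem \cite{uhl}, $\eta$ and $\zeta$ have purifications with inner product $\varphi$. This is also the inner product of $\psi_{t_m}^{\otimes m}$ and $\psi_0^{\otimes m}$. An isometry on the span of the latter two vectors, followed by a partial trace, therefore sends them to $\eta$ and $\zeta$. Extend this map to a channel and compose it with $\Phi_m$. The composite sends $3m$ copies of $(\omega(t_m,r),\omega(0,r))$ to a pair $(\eta',\zeta')$, and by (\ref{pure}) we have $\eta'\ge(1-3r)\eta$ and $\zeta'\ge(1-3r)\zeta$.

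The positive matrix $\eta'-(1-3r)\eta$ has trace $3r$, so $\eta'\le(1+3r/\ell)\eta$. Likewise $\zeta'\le(1+3r/\ell)\zeta$. Lemma \ref{lem:basic}(iv) and (iii) give
\[
R(\eta\|\zeta)\le R(\eta'\|\zeta')+\frac{3r}\ell\Big(\ln\frac1\ell+1\Big)\le3m\,R\big(\omega(t_m,r)\|\omega(0,r)\big)+\frac{3r}{\ell^2}.
\]
Together with (\ref{cost}), this proves (\ref{key}).

\item \textbf{For (\ref{slow}) $\Rightarrow$ (a):} Fix a pair $(\rho,\sigma)$ and a number $a>U(\rho\|\sigma)$. Put
\[
\eta=\rho^{\otimes N},\qquad A=e^{Na}\sigma^{\otimes N},\qquad B=(\eta-A)_+ .
\]
The inequality of Ogawa and Nagaoka \cite{ogn} gives $\Tr B\le\big(e^{-sa}\Tr\rho^{1+s}\sigma^{-s}\big)^N$ for $0<s\le1$. Since $s^{-1}\ln\Tr\rho^{1+s}\sigma^{-s}\to U(\rho\|\sigma)$ as $s\to0$, there is $b>0$ with $\Tr B\le\varepsilon:=e^{-bN}$ for all $N$.

Following Datta and Renner \cite{dar}, let $V=A^{1/2}(A+B)^{-1/2}$ and $\bar V=(V+V^*)/2$. Then $\|V\|\le1$. Since $\eta\le A+B$, we have $V\eta V^*\le A$ and
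\[
1-\Tr\bar V\eta\le\Tr(\one-\bar V)(A+B)=\Tr(A+B)-\Tr A^{1/2}(A+B)^{1/2}\le\Tr B\le\varepsilon .
\]
Let $\zeta=(1-\varepsilon)V\eta V^*+\lambda\sigma^{\otimes N}$, where $\lambda\in[\varepsilon,1]$ makes the trace one. Then
\[
\varepsilon\sigma^{\otimes N}\le\zeta\le(e^{Na}+1)\sigma^{\otimes N},\qquad
\Fid(\eta,\zeta)\ge\sqrt{1-\varepsilon}\,\|\eta^{1/2}V\eta^{1/2}\|_1\ge(1-\varepsilon)^{3/2}.
\]
In particular $\eta,\zeta\ge e^{-LN}\one$ for a constant $L>0$ independent of $N$. When $\varepsilon\le\frac12$, Lemma \ref{lem:basic}(iii) and (\ref{key}) give
\[
NR(\rho\|\sigma)\le\ln(e^{Na}+1)+9k(r)e^{-bN}+3re^{2LN}.
\]
Take $N=\lfloor\ln(1/r)/(2L)\rfloor$. The last two terms are then at most $9e^b\,r^{b/(2L)}k(r)+3$. By (\ref{slow}) this stays bounded along a sequence $r\to0$. Dividing by $N$ gives $R(\rho\|\sigma)\le a$. Hence $R\le U$, and $R=U$ by Lemma \ref{lem:basic}(i).
\end{enumerate}
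Parts 1--5 together prove the theorem.
\end{proof}

\subsection{Remarks}
\begin{enumerate}
\item $D_{\Psi\Delta}$ is the sum of the nine consecutive differences between $\frac14\Delta$ and $\frac1{16}\Psi$. So if $R\ne U$, no extension of the eight measures between them can make all nine differences monotone.

\item The numerical inequalities alone do not identify $U$. On the segment joining $\rho$ and $\sigma$, the Belavkin--Staszewski entropy agrees with $K$ on the segment joining the distributions $P,Q$ constructed in Lemma \ref{lem:prep}. Its five induced measures therefore satisfy every classical inequality among them.

\item We do not know whether convexity of the two logarithmic differences $\frac18J-I$ and $T-\frac18J$ is enough to force $R=U$.
\end{enumerate}

\section{Strict Inequalities}

We turn to the difference between two quantum versions of the same measure. The difference $R-U$ is nonnegative and vanishes on commuting pairs. The next theorem shows that it has no other zero unless it vanishes identically.

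\begin{theorem}\label{thm:strict}
Let $R$ be a quantum relative entropy with $R\ne U$. For every $n$ and every $\sigma\in\mathcal S_n$ there is a constant $c=c(R,\sigma)>0$ such that
\begin{equation}\label{strict}
R(\rho\|\sigma)\ge U(\rho\|\sigma)+c\,\|\rho\sigma-\sigma\rho\|_2^2\qquad\text{for all }\rho\in\mathcal S_n .
\end{equation}
Consequently, a quantum relative entropy equals $U$ in all dimensions if either of the following holds.
\begin{itemize}
\item[(a)] It agrees with $U$ at one pair with $\rho\sigma\ne\sigma\rho$.
\item[(b)] Its second-order term $g_\sigma(Y)$ agrees with that of $U$ for one $\sigma$ and one $Y$ with $Y\sigma\ne\sigma Y$.
\end{itemize}
\end{theorem}

The proof uses many copies of one non-commuting pair as a phase reference, with which a commuting pair is rotated into a prescribed one. This device comes from quantum thermodynamics \cite{bho,abe}. Part 1 below is a one-sided form of the superadditivity assumed in \cite{wge}, and it holds for every $R$.

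\begin{proof}
Put $E=R-U$. This function is nonnegative, additive, continuous and unitarily invariant, and it vanishes on commuting pairs. We suppose that, for some $\sigma$, no $c>0$ satisfies (\ref{strict}), and we show that $E\equiv0$.

\begin{enumerate}
\item \textbf{For bipartite states:} Let $\Omega$ be an invertible state on $\mathcal H_1\otimes\mathcal H_2$ with marginals $\Omega_1,\Omega_2$. Let $\zeta,\zeta'$ be invertible states on the two factors. Take $N$ copies and apply to $\mathcal H_2^{\otimes N}$ the measurement of (\ref{hp}) for the pair $(\Omega_2,\zeta')$. The result is a pair
\[
\Big(\bigoplus_ip_i\tau_i,\ \bigoplus_iq_i\zeta^{\otimes N}\Big),\qquad\text{with }\tau_i>0\text{ and }\sum_ip_i\tau_i=\Omega_1^{\otimes N}.
\]
By monotonicity, (\ref{flag}) and convexity, $NR(\Omega\|\zeta\otimes\zeta')\ge K(P_N\|Q_N)+NR(\Omega_1\|\zeta)$. Hence
\[
R(\Omega\|\zeta\otimes\zeta')\ge R(\Omega_1\|\zeta)+U(\Omega_2\|\zeta').
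\]
Let $S$ be the von Neumann entropy and $\mathcal I(\Omega)=S(\Omega_1)+S(\Omega_2)-S(\Omega)$. Subtracting the identity $U(\Omega\|\zeta\otimes\zeta')=U(\Omega_1\|\zeta)+U(\Omega_2\|\zeta')+\mathcal I(\Omega)$, we get
\begin{equation}\label{marg}
E(\Omega_1\|\zeta)\le E(\Omega\|\zeta\otimes\zeta')+\mathcal I(\Omega).
\end{equation}

\item \textbf{For the phase reference:} By assumption there are states $\rho_j$, not commuting with $\sigma$, such that
\[
E(\rho_j\|\sigma)\big/\|\rho_j\sigma-\sigma\rho_j\|_2^2\to0 .
\]
In an orthonormal eigenbasis $(e_a)$ of $\sigma$, with eigenvalues $\lambda_a$, the denominator is $\sum_{a,b}(\lambda_a-\lambda_b)^2|e_b^*\rho_je_a|^2$. Pass to a subsequence along which the largest term has fixed indices $a,b$, ordered so that $q=\lambda_a/\lambda_b>1$. Put $W=e_ae_b^*$ and $z_j=\Tr\rho_jW$. Then
\[
\sigma W\sigma^{-1}=qW,\qquad0<|z_j|\le1,\qquad\varepsilon_j:=E(\rho_j\|\sigma)/|z_j|^2\to0 .
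\]
Choose $N_j\to\infty$ with $N_j\varepsilon_j\to0$, and let $m_j=\lceil N_j/|z_j|^2\rceil$. Then
\begin{equation}\label{copies}
m_j|z_j|^2\to\infty,\qquad m_jE(\rho_j\|\sigma)\to0 .
\end{equation}
Define
\[
\xi_j=\rho_j^{\otimes m_j},\qquad\sigma_j=\sigma^{\otimes m_j},\qquad W_j=\frac1{m_jz_j}\sum_{i=1}^{m_j}W^{(i)},
\]
where $W^{(i)}$ acts on the $i$-th factor. Thus $\sigma_jW_j\sigma_j^{-1}=qW_j$. We claim that for each fixed $l\ge1$,
\begin{equation}\label{lln}
\|(W_j^l-\one)\xi_j^{1/2}\|_2+\|(W_j^{*l}-\one)\xi_j^{1/2}\|_2\to0 .
\end{equation}
Write $Y_j=W_j-\one=(m_jz_j)^{-1}\sum_i(W-z_j\one)^{(i)}$ and expand $\Tr\xi_jY_j^{*l}Y_j^l$ over $2l$-tuples of sites. A term vanishes if some site occurs exactly once. At most $l^{2l}m_j^l$ terms remain, and $\|W-z_j\one\|\le2$. Hence
\[
\|Y_j^l\xi_j^{1/2}\|_2^2\le(2l)^{2l}(m_j|z_j|^2)^{-l}\to0 .
\]
The same bound holds for $Y_j^*$. The binomial formula now gives (\ref{lln}).

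\item \textbf{For spectra in geometric progression:} Let $(\eta,\zeta)$ be a pair, of any dimension, in which all ratios of eigenvalues of $\zeta$ are integer powers of $q$. We show that $E(\eta\|\zeta)=0$.

Write $\eta=e^{iL}\eta_0e^{-iL}$, where $L$ is Hermitian and $\eta_0$ commutes with $\zeta$. Grouping the entries of $L$ in an eigenbasis of $\zeta$ gives a finite sum $L=\sum_{l\in\mathbb Z}L_l$ with $\zeta L_l\zeta^{-1}=q^{-l}L_l$ and $L_{-l}=L_l^*$. The Hermitian matrix
\[
\Lambda_j=L_0\otimes\one+\sum_{l>0}\big(L_l\otimes W_j^l+L_l^*\otimes W_j^{*l}\big)
\]
commutes with $\zeta\otimes\sigma_j$. Let $\Omega^{(j)}=e^{i\Lambda_j}(\eta_0\otimes\xi_j)e^{-i\Lambda_j}$. Unitary invariance, additivity and (\ref{copies}) give
\begin{equation}\label{small}
E(\Omega^{(j)}\|\zeta\otimes\sigma_j)=E(\eta_0\|\zeta)+m_jE(\rho_j\|\sigma)=m_jE(\rho_j\|\sigma)\to0 .
\end{equation}

Next we use Duhamel's formula
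\[
e^{i\Lambda_j}-e^{iL}\otimes\one=i\int_0^1e^{i(1-t)\Lambda_j}(\Lambda_j-L\otimes\one)(e^{itL}\otimes\one)\,dt .
\]
It shows that
\[
\big\|(e^{i\Lambda_j}-e^{iL}\otimes\one)(\eta_0\otimes\xi_j)^{1/2}\big\|_2\le\sum_{l>0}\|L_l\|\Big(\|(W_j^l-\one)\xi_j^{1/2}\|_2+\|(W_j^{*l}-\one)\xi_j^{1/2}\|_2\Big),
\]
which tends to $0$ by (\ref{lln}). Hence $\|\Omega^{(j)}-\eta\otimes\xi_j\|_1\to0$, and in particular $\Omega_1^{(j)}\to\eta$.

By the theorem of Alicki and Fannes \cite{alf}, the conditional entropy $S(\Omega)-S(\Omega_2)$ is uniformly continuous in trace norm, with a modulus depending only on $\dim\mathcal H_1$. This dimension is fixed, so $\mathcal I(\Omega^{(j)})\to S(\eta)-S(\eta)=0$. Now (\ref{marg}), (\ref{small}) and the continuity of $E$ give $E(\eta\|\zeta)=0$.

\item \textbf{For arbitrary pairs:} Let $(\eta,\zeta)$ be any pair. Round each eigenvalue of $\zeta^{\otimes N}$ down to an integer power of $q$ and normalize. The resulting state $\zeta_N$ satisfies $q^{-1}\zeta^{\otimes N}\le\zeta_N\le q\zeta^{\otimes N}$. By Part 3 and by Lemma \ref{lem:basic}(iii), applied to $R$ and to $U$,
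\[
NR(\eta\|\zeta)\le R(\eta^{\otimes N}\|\zeta_N)+\ln q=U(\eta^{\otimes N}\|\zeta_N)+\ln q\le NU(\eta\|\zeta)+2\ln q .
\]
Letting $N\to\infty$ gives $E\equiv0$.
\end{enumerate}
This proves (\ref{strict}), and (a) follows at once. For (b), put $\rho=\sigma+tY$ in (\ref{strict}), divide by $t^2$ and let $t\to0$.
\end{proof}

The exponent $2$ in (\ref{strict}) cannot be lowered unless $\sigma$ is scalar, because $R(\sigma+tY\|\sigma)=O(t^2)$.

\section{Nested Families}

In Theorem \ref{thm:nested} the measures $\Delta$ and $\Psi$ were tied to $R$. We now let every $f$-divergence be extended separately and require only the comparison principle. A \textit{nested family} assigns to each $f\in\mathcal C$ a real function $\bC_f$ on pairs such that
\begin{itemize}
\item[(N1)] $\bC_f=C_f$ on classical pairs;
\item[(N2)] $\beta\bC_{f_2}-\bC_{f_1}$ is monotone whenever $\beta>0$ and $f_1''\le\beta f_2''$.
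\end{itemize}
Neither linearity nor continuity in $f$ is assumed. The family $(C_f^{\HT})$ is nested, and by (\ref{frenkel}) its member $C_{f_K}^{\HT}$ is additive.

\begin{theorem}\label{thm:family}
Let $(\bC_f)$ be a nested family.
\begin{itemize}
\item[(a)] If $\lambda$ is the least eigenvalue of $\sigma$ and $\|\rho-\sigma\|\le\lambda^2/4$, then $\bC_f(\rho\|\sigma)=C_f^{\HT}(\rho\|\sigma)$ for all $f\in\mathcal C$.
\item[(b)] If $\bC_{f_K}$ is additive on tensor products, then $\bC_f=C_f^{\HT}$ on all pairs, for all $f\in\mathcal C$.
\end{itemize}
\end{theorem}

Part 1 of the proof adapts to all thresholds $\gamma$ a construction used for total variation by Matsumoto \cite{mat2} and Regula \cite{reg}.

\begin{proof}
Taking $f_1=f_2=0$ in (N2), with $\beta=2$ and $\beta=\frac12$, gives $\bC_0=0$. Hence each $\bC_f$ is monotone. Fix a pair, and call it \textit{close} if it satisfies the hypothesis of (a). Choose $0<a<1<b$ with $a\sigma\le\rho\le b\sigma$.

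\begin{enumerate}
\item \textbf{For one threshold:} Fix $\gamma>0$ and put $Y=\rho-\gamma\sigma$. Measuring the support projection of $Y_+$ takes $(\rho,\sigma)$ to a classical pair $\mathbf c_\gamma^-$ with $H_\gamma(\mathbf c_\gamma^-)=H_\gamma(\rho\|\sigma)$.

Suppose the pair is close. We show that it can also be produced from a classical pair $\mathbf c_\gamma^+$ with $H_\gamma(\mathbf c_\gamma^+)=H_\gamma(\rho\|\sigma)$. With $\delta=\lambda/4$ we have $(1-\delta)\sigma\le\rho\le(1+\delta)\sigma$. The matrix
\[
B=\rho-Y_+=\gamma\sigma-Y_-
\]
is positive definite. Indeed, if $\gamma\le1-\delta$, then $B=\gamma\sigma$. Otherwise $\|Y_+\|\le2\delta<(1-\delta)\lambda$, while $\rho\ge(1-\delta)\lambda\one$. Choose $t>0$ so small that $B'=B-t(Y_++Y_-)>0$. Then
\[
\rho=B'+(1+t)Y_++tY_-,\qquad\gamma\sigma=B'+tY_++(1+t)Y_- .
\]
Take three letters that prepare the normalizations of $B'$, $Y_+$ and $Y_-$, omitting any zero matrix. The two decompositions define a classical pair $\mathbf c_\gamma^+=(P,Q)$ with $P-\gamma Q=(0,\Tr Y_+,-\Tr Y_-)$, as required.

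\item \textbf{For fine chains:} We claim that for all $u,f\in\mathcal C$,
\begin{equation}\label{incr}
\bC_{u+f}(\rho\|\sigma)-\bC_u(\rho\|\sigma)\ge C_f^{\HT}(\rho\|\sigma),
\end{equation}
with equality if the pair is close.

By (N1) and (N2), $\bC_{u+f}-\bC_u$ is a monotone extension of $C_f$. If $f''=0$ on $[a,b]$, then $f=0$ there, and Lemma \ref{lem:prep} shows that both sides of (\ref{incr}) vanish.

For general $f$, fix $\varepsilon>0$. Applying a continuous partition of unity to $f''$, write $f=f_0+f_1+\dots+f_N$ in $\mathcal C$. Here $f_0''=0$ on $[a,b]$, and for $i\ge1$ the function $f_i''$ is supported in an interval $[\gamma_i,\gamma_i']\subset[a/2,2b]$ of length at most $\varepsilon$. The left side of (\ref{incr}) is the sum of the consecutive differences
\[
A_i=\bC_{u+f_0+\dots+f_i}-\bC_{u+f_0+\dots+f_{i-1}},\qquad0\le i\le N,
\]
evaluated at $(\rho,\sigma)$. Each $A_i$ is a monotone extension of $C_{f_i}$, and $A_0(\rho\|\sigma)=0=C_{f_0}^{\HT}(\rho\|\sigma)$.

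For $i\ge1$, the $1$-Lipschitz functions $\gamma\mapsto H_\gamma(\mathbf c_{\gamma_i}^-)$ and $\gamma\mapsto H_\gamma(\rho\|\sigma)$ agree at $\gamma_i$. Therefore
\[
A_i(\rho\|\sigma)\ge C_{f_i}(\mathbf c_{\gamma_i}^-)\ge C_{f_i}^{\HT}(\rho\|\sigma)-2\varepsilon\int f_i''.
\]
If the pair is close, we also have
\[
A_i(\rho\|\sigma)\le C_{f_i}(\mathbf c_{\gamma_i}^+)\le C_{f_i}^{\HT}(\rho\|\sigma)+2\varepsilon\int f_i''.
\]
The errors add up to at most $2\varepsilon\int_{a/2}^{2b}f''$. Summing over $i$ and letting $\varepsilon\to0$ proves the claim. The case $u=0$ gives (a).

\item \textbf{For arbitrary pairs:} Suppose $\bC_{f_K}$ is additive. It is then a quantum relative entropy. By (a) and (\ref{frenkel}) it agrees with $U$ at all close pairs, and some of these do not commute. Theorem \ref{thm:strict} gives $\bC_{f_K}=U$ on all pairs.

Let $f\in\mathcal C$. Taking $u=0$ in (\ref{incr}) gives $\bC_f\ge C_f^{\HT}$. For the reverse inequality at our fixed pair, we may assume that $f''$ has compact support. Indeed, by Part 2, removing a summand that vanishes on $[a,b]$ changes neither value. Then $\beta f_K-f\in\mathcal C$ for some $\beta>0$. By (N2) we have $\bC_{\beta f_K}\le\beta\bC_{f_K}=\beta U$. So (\ref{incr}) and (\ref{frenkel}) give
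\[
\bC_f\le\bC_{\beta f_K}-C^{\HT}_{\beta f_K-f}\le\beta U-\big(\beta U-C_f^{\HT}\big)=C_f^{\HT}.
\]
\end{enumerate}
This proves (b).
\end{proof}

\subsection{Remark}

Additivity cannot be dropped from any of the three theorems. Following Matsumoto's treatment of total variation \cite{mat2}, put
\[
\widehat H_\gamma(\rho\|\sigma)=\min\{\Tr Y:\ 0\le Y\le\rho,\ Y\ge\rho-\gamma\sigma\}-(1-\gamma)_+ .
\]
This function is monotone, since a channel maps feasible matrices to feasible matrices. The minimum is convex in $\gamma$, hence continuous for $\gamma>0$. We have $\widehat H_\gamma\ge H_\gamma$, with equality whenever $(\rho-\gamma\sigma)_+\le\rho$. This covers all classical pairs and all $\gamma\notin[a,b]$. Hence $\widehat\bC_f=\int f''\widehat H_\gamma\,d\gamma$ is a nested family.

For two distinct non-orthogonal pure states the only feasible matrix is $Y=\rho$, so $\widehat H_1=1>H_1$. By compactness the minimum is lower semicontinuous in the states, so the strict inequality persists for nearby invertible states. Thus $\widehat\bC_{f_K}\ne U$. Yet $\widehat\bC_{f_K}$ satisfies (R1) and (R2). By Theorem \ref{thm:family}(a) it agrees with $U$ at every close pair, and so it induces the same $D_{\Psi\Delta}$.

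\begin{thebibliography}{99}
\small
\bibitem{abe} J. \AA berg, Catalytic coherence, \textit{Phys. Rev. Lett.} \textbf{113} (2014), 150402.

\bibitem{alf} R. Alicki and M. Fannes, Continuity of quantum conditional information, \textit{J. Phys. A} \textbf{37} (2004), L55--L57.

\bibitem{bes} V. P. Belavkin and P. Staszewski, $C^*$-algebraic generalization of relative entropy and entropy, \textit{Ann. Inst. H. Poincar\'e A} \textbf{37} (1982), 51--58.

\bibitem{bho} F. G. S. L. Brand\~ao, M. Horodecki, J. Oppenheim, J. M. Renes and R. W. Spekkens, Resource theory of quantum states out of thermal equilibrium, \textit{Phys. Rev. Lett.} \textbf{111} (2013), 250404.

\bibitem{ccr} \'A. Capel and P. Costa Rico, Geodesic quantum $f$-divergences, arXiv:2608.15833.

\bibitem{cem} J. I. Cirac, A. K. Ekert and C. Macchiavello, Optimal purification of single qubits, \textit{Phys. Rev. Lett.} \textbf{82} (1999), 4344--4347.

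\bibitem{csi} I. Csisz\'ar, Information-type measures of difference of probability distributions and indirect observations, \textit{Studia Sci. Math. Hungar.} \textbf{2} (1967), 299--318.

\bibitem{dar} N. Datta and R. Renner, Smooth entropies and the quantum information spectrum, \textit{IEEE Trans. Inform. Theory} \textbf{55} (2009), 2807--2815.

\bibitem{fre} P. E. Frenkel, Integral formula for quantum relative entropy implies data processing inequality, \textit{Quantum} \textbf{7} (2023), 1102.

\bibitem{gou} G. Gour, A single physical principle determines quantum relative entropy, arXiv:2607.01712.

\bibitem{got} G. Gour and M. Tomamichel, Optimal extensions of resource measures and their applications, \textit{Phys. Rev. A} \textbf{102} (2020), 062401.

\bibitem{him} F. Hiai and M. Mosonyi, Different quantum $f$-divergences and the reversibility of quantum operations, \textit{Rev. Math. Phys.} \textbf{29} (2017), 1750023.

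\bibitem{hmt} F. Hiai, M. Mosonyi and M. Tomamichel, Hockey stick $f$-divergences, arXiv:2607.08760.

\bibitem{hip} F. Hiai and D. Petz, The proper formula for relative entropy and its asymptotics in quantum probability, \textit{Comm. Math. Phys.} \textbf{143} (1991), 99--114.

\bibitem{hit} C. Hirche and M. Tomamichel, Quantum R\'enyi and $f$-divergences from integral representations, \textit{Comm. Math. Phys.} \textbf{405} (2024), 208.

\bibitem{lon} R. Longo, Axioms for relative entropy, arXiv:2611.21549.

\bibitem{mat1} K. Matsumoto, Reverse test and characterization of quantum relative entropy, arXiv:1010.1030.

\bibitem{mat2} K. Matsumoto, A new quantum version of $f$-divergence, in \textit{Reality and Measurement in Algebraic Quantum Theory}, Springer, 2018, 229--273.

\bibitem{mbv} M. Mosonyi, G. Bunth and P. Vrana, Geometric relative entropies and barycentric R\'enyi divergences, arXiv:2207.14282.

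\bibitem{ogn} T. Ogawa and H. Nagaoka, Strong converse and Stein's lemma in quantum hypothesis testing, \textit{IEEE Trans. Inform. Theory} \textbf{46} (2000), 2428--2433.

\bibitem{reg} B. Regula, Trace distance as the unique extension of total variation distance, arXiv:2612.00150.

\bibitem{roy} P. Roy, Characterization of additive quantum R\'enyi divergences, arXiv:2612.50025.

\bibitem{tan} I. J. Taneja, Nested inequalities among divergence measures, arXiv:1111.6372.

\bibitem{uhl} A. Uhlmann, The ``transition probability'' in the state space of a $*$-algebra, \textit{Rep. Math. Phys.} \textbf{9} (1976), 273--279.

\bibitem{ume} H. Umegaki, Conditional expectation in an operator algebra IV, \textit{K\=odai Math. Sem. Rep.} \textbf{14} (1962), 59--85.

\bibitem{wge} H. Wilming, R. Gallego and J. Eisert, Axiomatic characterization of the quantum relative entropy and free energy, \textit{Entropy} \textbf{19} (2017), 241.
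\end{thebibliography}

\end{document}
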